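# Optimal Finite Sample Tail Behavior of Estimators of Multivariate Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite sample tail behavior of scatter estimators is studied for unimodal elliptical populations in $\mathbf R^d$, $d\ge2$, with unknown center and $n\ge d+2$ observations. The error in shape is measured by the square root of a condition number. Tail performance is the exponent of the power at which the tail of this error decays.

The best possible performance is shown to be $n-d$, the value for the Wishart matrix, at every such population, however heavy its tails. One explicit estimator attains it at all of them. Among estimators that withstand $m-1$ outliers, $m\le(n-d+1)/2$, the optimum is exactly $n-d+1-m$, again attained by one estimator for all populations. Among affine equivariant estimators, at a population with bounded density and tail index $\gamma$, the optimum is exactly $n-d-1+\min\{1,\gamma\}$. At such a population, for fixed $d$ and $\gamma<\infty$, minimum volume estimators that cover half of the sample achieve only $n\min\{1/4,\gamma/(2d)\}+O(1)$. This class includes the MCD, the MVE and, under a mild condition on the tuning constant, S-estimators.

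*AMS Classification:* Primary 62H12; Secondary 62F35, 62C20.

*Key words and phrases:* Tail behavior, scatter matrix, condition number, elliptical distribution, breakdown point, affine equivariance, S-estimators.

## 1 Introduction

Let $V_n$ estimate the scatter matrix $\Sigma$ of a population in $\mathbf R^d$ from a sample of fixed size $n$. How unlikely can a gross error of $V_n$ be made, and how much of the answer depends on the tails of the population?

For location, this question goes back to Jurečková (1981), who compared the logarithm of the tail probability of an estimator with that of one observation. He, Jurečková, Koenker and Portnoy (HJKP) (1990) linked her measure to the breakdown point. Zuo (2003) carried the theory to $\mathbf R^d$ and linked it to halfspace depth. In this theory the sample mean has the best performance, $n$, under light tails, and performance $1$ under heavy tails. Robust estimators give up part of the first value to improve the second. Zuo closed by asking for the tail behavior of scatter estimators and S-estimators, among others, and noted that a different measure seemed to be needed.

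This paper determines the best possible tail behavior for the *shape* of $\Sigma$, that is, $\Sigma$ up to a scalar factor. Shape is the identifiable part of $\Sigma$ when the radial distribution is unknown. The population is unimodal and elliptical with unknown center, $d\ge2$ and $n\ge d+2$. The error $\kappa$ is the square root of the ratio of the extreme eigenvalues of $\Sigma^{-1}V_n$.

For the sample covariance matrix of normal data, $P(\kappa>a)$ is of order $a^{-(n-d)}$. Under tails of index $\gamma$ its exponent is at most $\gamma$. The main finding is that this loss is entirely avoidable. We construct one estimator for which
$$P(\kappa>a)\le (11d^2\ln a)^n\,a^{-(n-d)},\qquad a>e,$$
at *every* unimodal elliptical population, with no moment condition. No estimator has a larger exponent at *any* such population, even if it knows the radial distribution.

The costs of equivariance and of robustness are also found.

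- At a bounded density with tail index $\gamma$, affine equivariance costs exactly $\max\{0,1-\gamma\}$ in the exponent.
- At every unimodal elliptical population, protection against outliers costs exactly one unit per outlier, up to the breakdown bound of Davies (1987).

For shape, therefore, the best attainable tail performance *decreases* with the breakdown point even under the heaviest tails.

Section 2 defines the measure and gives a general upper bound. Section 3 constructs the optimal estimators. Section 4 treats robust estimators, including the MCD, MVE and S-estimators. Earlier work is discussed in Section 5, and the proofs are in the Appendix.

## 2 A tail performance measure and a general bound

Throughout, $d\ge2$, $n\ge d+2$ and
$$X_i=\mu+AZ_i,\quad 1\le i\le n,\qquad \Sigma=AA',$$
with $\mu$ and the nonsingular matrix $A$ unknown. The $Z_i$ are independent with distribution $F\in\mathcal F$, where $\mathcal F$ is the class of distributions with a density $g(\|z\|)$, $g$ nonincreasing. Such a density is a mixture of uniform densities on balls. Thus $Z_i=R_iU_i$, where $U_i$ is uniform on the unit ball and $R_i>0$ is independent of $U_i$.

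We say that $F\in\mathcal F$ has *tail index* $\gamma\in(0,\infty]$ if $g$ is bounded and $-\ln g(r)/\ln r\to d+\gamma$ as $r\to\infty$. In that case $ER_i^s<\infty$ for $-d\le s<\gamma$. The multivariate $t$ distribution with $\gamma$ degrees of freedom has tail index $\gamma$. The normal distribution has tail index $\infty$.

An estimator $V$ is a Borel function of the sample with values in the nonnegative definite matrices. Put
$$\kappa(V,\Sigma)=\left(\frac{\lambda_{\max}(\Sigma^{-1}V)}{\lambda_{\min}(\Sigma^{-1}V)}\right)^{1/2},$$
with $\kappa=\infty$ if either matrix is singular. This quantity is symmetric. It is unchanged by rescaling either argument or by applying the same congruence to both. It also satisfies
$$\kappa(V_1,V_3)\le\kappa(V_1,V_2)\,\kappa(V_2,V_3).\tag{2.1}$$
The *tail performance* of $V$ at $F$ is
$$\tau(V;F)=\liminf_{a\to\infty}\frac{-\ln p(a)}{\ln a},\qquad p(a)=\sup_{\mu,\Sigma}P_{\mu,\Sigma}\big(\kappa(V,\Sigma)>a\big).$$
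Equivalently, $\tau$ is the supremum of the orders of the moments of $\kappa$ that are bounded uniformly in $(\mu,\Sigma)$. We do not normalize by the population tail, since $p(a)$ decays no faster than a power even for bounded data.

We call $V$ *affine equivariant* if $V(Bx^n+c)$ is a positive multiple of $BV(x^n)B'$ for all samples $x^n$, nonsingular $B$ and vectors $c$.

Let $X^n_{m-1}$ range over the samples obtained by replacing $m-1$ observations with arbitrary points. We say that $V$ *withstands $m-1$ outliers* at $F$ if
$$\lim_{a\to\infty}\ \sup_{\mu,\Sigma}P_{\mu,\Sigma}\Big(\sup_{X^n_{m-1}}\kappa\big(V(X^n_{m-1}),\Sigma\big)>a\Big)=0.$$
This holds whenever $V$ is affine equivariant and has replacement breakdown point (RBP; Donoho and Huber (1983)) at least $m/n$ at samples in general position. Here breakdown means that $\kappa$ becomes unbounded. Indeed, the inner supremum is then almost surely finite, and its distribution is free of $(\mu,\Sigma)$.

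**Theorem 2.1** *Let $F\in\mathcal F$ and $1\le m\le n-d$. If $V$ withstands $m-1$ outliers at $F$, then $p(a)\ge c\,a^{-(n-d+1-m)}$ for some $c>0$ and all large $a$. Hence*
$$\tau(V;F)\le n-d+1-m.$$
*In particular, $\tau(V;F)\le n-d$ for every estimator $V$.*

**Remark 2.1** (i) No equivariance is assumed, and $V$ may depend on $F$. (ii) The sample covariance matrix attains $n-d$ at the normal distribution; see Chen and Dongarra (2005). At tail index $\gamma$ its performance is at most $\gamma$, because one distant observation distorts it. □

## 3 Estimators with optimal tail behavior

### 3.1 The construction

For a sample $x_1,\ldots,x_n$ put $\xi_i=(1,x_i')'\in\mathbf R^{d+1}$. For $v\in\mathbf R^d$ put $\hat v=(0,v')'$. Fix any nonzero $v_0\in\mathbf R^d$ and let $\xi_0=\hat v_0$. One may regard $\xi_0$ as an artificial observation at infinity in the direction $v_0$.

Let $\mathcal I$ be either $\{1,\ldots,n\}$ or $\{0,1,\ldots,n\}$. For a $d$-element set $J\subset\mathcal I$, let $[J,\xi]$ be the absolute value of the determinant with columns $\xi_j$, $j\in J$, and $\xi$. Given $\theta\in[0,1]$, set $q=|\mathcal I|-d-1+\theta$ and
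$$K=\Big\{v\in\mathbf R^d:\ [J,\hat v]^{\,q}\le\prod_{i\in\mathcal I\setminus J}[J,\xi_i]\ \text{ for all } J\subset\mathcal I,\ |J|=d\Big\}.\tag{3.1}$$

Each constraint is a slab. Suppose that every $d+1$ of the $\xi_i$, $i\in\mathcal I$, are linearly independent, as happens almost surely. Then $K$ is a bounded symmetric polytope with nonempty interior. The estimator is the matrix $V$ for which $\{v:v'V^{-1}v\le1\}$ is the ellipsoid of largest volume in $K$. For the remaining samples put $V=0$. Two cases are used:

- $V^*$: $\mathcal I=\{0,\ldots,n\}$ and $\theta=0$, so that $q=n-d$;
- $V^\theta$: $\mathcal I=\{1,\ldots,n\}$, so that $q=n-d-1+\theta$.

An affine map multiplies all the determinants by the same number, so $V^\theta$ is affine equivariant.

For $\theta=1$, the half-width of the slab for $J$ is the geometric mean of the distances of the other observations from the hyperplane through $J$. For $\theta=0$, the exponent $q$ is one less than the number of factors. Multiplying any one $\xi_i$ by $t>0$ then multiplies $K$ by $t^{1/q}$ and leaves its shape unchanged. This homogeneity removes the effect of the radii.

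### 3.2 One estimator for all populations

**Theorem 3.1** *For every $F\in\mathcal F$, the distribution of $\kappa(V^*,\Sigma)$ does not depend on $\mu$, $\Sigma$ or $v_0$, and*
$$P\big(\kappa(V^*,\Sigma)>a\big)\le(11d^2\ln a)^n\,a^{-(n-d)},\qquad a>e.\tag{3.2}$$
*Consequently*
$$\tau(V^*;F)=\max_V\tau(V;F)=n-d\qquad\text{for all }F\in\mathcal F.$$

**Remark 3.1** (i) The proof is conditional on $R_1,\ldots,R_n$. So (3.2) holds for arbitrary positive radii, possibly dependent or unequally distributed, provided they are independent of the $U_i$.

(ii) For $d\ge3$ the proof of (3.2) also applies with $U_i$ uniform on the sphere. It then covers every elliptical distribution without an atom at its center.

(iii) Tail optimality costs no asymptotic efficiency. Choose $a_d>e$ with $11d^2\ln a_d\le a_d/2$. Given any estimator $W$, let $\widetilde W=W$ if $\kappa(W,V^*)\le2a_d$, and $\widetilde W=V^*$ otherwise. By (2.1) and Theorem 3.1, $\tau(\widetilde W;F)=n-d$ for all $F\in\mathcal F$, and
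$$P(\widetilde W\ne W)\le P\big(\kappa(W,\Sigma)>2\big)+a_d^{\,d}\,2^{-n}.$$
For fixed $d$, any consistent estimator of shape thus becomes tail optimal after a change on an event of vanishing probability. □

### 3.3 The price of affine equivariance

The estimator $V^*$ has constant risk, but it is not affine equivariant. The next theorem shows that this is unavoidable for an estimator that is optimal at all populations.

**Theorem 3.2** (i) *For every $F\in\mathcal F$, the estimator $V^0$ satisfies (3.2) with the exponent $n-d$ replaced by $n-d-1$. If $F$ has tail index $\gamma$ and $0\le\theta\le\min\{1,\gamma\}$, then $\tau(V^\theta;F)\ge n-d-1+\theta$.*

(ii) *Let $V$ be affine equivariant, let $F_1\in\mathcal F$, and let $F_2$ have tail index $\gamma<\infty$. Then, with $1/0=\infty$,*
$$\frac{n-d-1}{\tau(V;F_1)}+\frac{\gamma}{\tau(V;F_2)}\ge1.$$

(iii) *If $F$ has tail index $\gamma\in(0,\infty]$, the largest value of $\tau(V;F)$ over affine equivariant $V$ is*
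$$n-d-1+\min\{1,\gamma\}.$$

**Remark 3.2** (i) The single equivariant estimator $V^0$ is within one unit of the optimum at every $F\in\mathcal F$. (ii) The last unit is expensive. By part (ii), an equivariant estimator with performance $n-d$ at the normal distribution has performance at most $\gamma(n-d)$ at tail index $\gamma$. □

## 4 Tail behavior of robust estimators

### 4.1 The price of a high breakdown point

Let $1\le m\le(n-d+1)/2$. This is the range of breakdown values available to affine equivariant scatter estimators (Davies (1987)). Write $C_I$ for the covariance matrix, with divisor $|I|$, of the observations indexed by $I$. For a subsample $x_S$ of size $n-m+1$, put
$$\Gamma(S)=\max_{I\subset S,\ |I|=d+1}\kappa\big(V^*(x_S),C_I\big).$$
Let $\hat S$ be the first minimizer of $\Gamma$ in a fixed ordering of the subsets, and define $V^*_m=V^*(x_{\hat S})$. Define $V_m^\theta$ in the same way from $V^\theta$.

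**Theorem 4.1** *Let $1\le m\le(n-d+1)/2$.*

(i) *At every $F\in\mathcal F$, the estimator $V_m^*$ withstands $m-1$ outliers and*
$$\tau(V_m^*;F)=n-d+1-m.$$
*This is the maximum over all estimators that withstand $m-1$ outliers at $F$.*

(ii) *The estimator $V_m^\theta$ is affine equivariant, with RBP at least $m/n$ at samples in general position. It satisfies $\tau(V_m^\theta;F)\ge n-d-m+\theta$ if $\theta=0$ and $F\in\mathcal F$, or if $F$ has tail index $\gamma$ and $\theta\le\min\{1,\gamma\}$.*

**Remark 4.1** (i) For $\gamma\ge1$, which includes the Cauchy distribution, the optimum is attained by the equivariant estimator $V_m^1$. (ii) Maximal breakdown roughly halves the best tail performance, whatever the population. □

### 4.2 MCD, MVE and S-estimators

Let $d<h\le n$. We call $V$ a *minimum volume estimator with coverage $h$* if there is a constant $C$ such that, at every sample in general position, $V$ is positive definite and:

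(a) for some point $T$, at least $h$ observations satisfy $(x_i-T)'V^{-1}(x_i-T)\le C$;

(b) $\det V\le C\det C_I$ for every $I$ with $|I|=h$.

**Example 4.1** Every point of an $h$-subset $I$ has squared Mahalanobis distance at most $h$ from the mean of $I$, relative to $C_I$. Hence the minimum covariance determinant (MCD) and minimum volume ellipsoid (MVE) estimators of Rousseeuw (1985) satisfy (a) and (b).

An S-estimator (Davies (1987)) minimizes $\det V$ subject to
$$\sum_i\chi\big((x_i-T)'V^{-1}(x_i-T)\big)\le n\beta.$$
Here $\chi$ is continuous and nondecreasing, $\chi(0)=0$, and $\chi=1$ beyond some finite point. Suppose that $n\beta$ is not an integer and that $h=n-\lfloor n\beta\rfloor>d$. The constraint gives (a). The mean of any $h$-subset $I$, together with a large fixed multiple of $C_I$, satisfies the constraint. This gives (b). □

**Theorem 4.2** *Let $F$ have tail index $\gamma<\infty$, and let $V$ be a minimum volume estimator with coverage $h$. Then*
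$$\min\Big\{\frac{h-d}2,\ \frac{\gamma(n-h+1)}d\Big\}\le\tau(V;F)\le\min\Big\{\frac{h-d+\gamma}2,\ \frac{\gamma(n-h)}d+d\gamma+(d-1)^2\Big\}.$$

**Remark 4.2** (i) For fixed $d,\gamma$ and $h=n/2+O(1)$, the performance is $n\min\{1/4,\gamma/(2d)\}+O(1)$. At maximal breakdown, $V_m^0$ achieves $n/2+O(1)$. The loss arises because an ellipsoid of small volume can be very long and thin.

(ii) The proof also shows that the MCD *location* estimator has performance at most $(n-h)/d+d+(d-1)^2/\gamma$ in the measure of Zuo (2003). For $h=n/2+O(1)$ and large $n$, this is below the value $n/(d+1)$ that he guarantees for the halfspace median. □

## 5 Concluding Remarks

Finite sample tail behavior was studied for location and regression by Jurečková (1981), HJKP (1990), Lopuhaä and Rousseeuw (1991), Kušnier and Mizera (2001) and Zuo (2003). Theorem 2.1 is a counterpart for shape of the upper bound $n-m+1$ in that literature. The new feature is that the bound is attained at every unimodal elliptical population, and by the same estimator.

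The estimator of Tyler (1987) is distribution-free over elliptical populations with known center. Its finite sample accuracy was bounded by Soloveychik and Wiesel (2015), Franks and Moitra (2020), and Lau and Ramachandran (2025). Those bounds concern small errors with $n$ large relative to $d$. They do not determine the tail at fixed $n$. Remark 3.1(iii) shows how guarantees of the two kinds can be combined.

Several ingredients of the construction are classical. Simplex volumes were used by Oja (1983), and scatter estimators were built from univariate scales by Maronna, Stahel and Yohai (1992). The geometric mean as a scale for very heavy tails appears in Gonzalez, Paredes and Arce (2006). The basis of maximal volume in Lemma A.1 is Auerbach's device. That a non-equivariant covariance estimator of constant risk can beat all affine equivariant ones was discovered, for the normal model, by James and Stein (1961).

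Three matters are left unresolved. The logarithmic factor and the dependence on $d$ in (3.2) are not claimed to be optimal. For $m\ge2$ and $\gamma<1$, the best *equivariant* performance is determined only to within $1-\gamma$. Finally, (3.1) has $O(n^d)$ constraints, so the estimators are practical only in low dimensions.

## Appendix: Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend neither on the sample nor on the parameter tending to a limit. For matrices they refer to the positive semidefinite order. The identity matrix is $I_d$, with columns $e_1,\ldots,e_d$.

**Proof of Theorem 2.1.** Put $k=n-m+1$. Choose $a_0$ so that, for all $(\mu,\Sigma)$, with probability at least $3/4$ every replacement of $m-1$ observations leaves $\kappa(V,\Sigma)\le a_0$.

Write $Z_i=(Y_i',W_i)'$ with $Y_i\in\mathbf R^{d-1}$. Let $M$ be the $d\times d$ matrix with rows $(1,Y_i')$, $i\le d$. Choose $r<r'$ with $g(r')>0$, and a constant $C$, such that
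$$E=\big\{\|Z_i\|\le r\text{ and }g(\|Z_i\|)\le C\text{ for }i\le k,\quad |\det M|\ge1/C\big\}$$
has probability at least $3/4$.

Let $b=(b_0,b_1')'$ be independent of the $Z_i$ and uniform on the ball of radius $\eta$ in $\mathbf R^d$. Define
$$X_i=(Y_i',\ \varepsilon W_i+b_0+b_1'Y_i)'\quad(i\le k),\qquad X_i=Z_i\quad(i>k).$$
Fix $\eta$ so small that, on $E$ and for all small $\varepsilon$, we have $\|X_i\|\le r'$ for $i\le k$.

Given $b$, the first $k$ points follow the model with a scatter matrix $\Sigma_b$. Its $(1,1)$ entry is $1$, and $u'\Sigma_bu=\varepsilon^2$ for $u=(-b_1',1)'$. Hence $\kappa(\Sigma_b,I_d)\ge1/\varepsilon$. By (2.1) and the choice of $a_0$,
$$P\big(E\cap\{\kappa(V,I_d)\ge1/(a_0\varepsilon)\}\big)\ge1/2.\tag{A.1}$$

Now consider the law of $(X_1,\ldots,X_k)$ restricted to $E$. Given $b$, its density is at most $C^k\varepsilon^{-k}$. At a given sample point this density vanishes unless $|\det M|\ge1/C$ and $Mb$ lies in a given cube of side $2r\varepsilon$. Such $b$ form a set of volume at most $C(2r\varepsilon)^d$. Averaging over $b$, the restricted density is $\lesssim\varepsilon^{d-k}$.

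On the support of this density, the density of $F^k$ is at least $g(r')^k$. The other $m-1$ points are independent with law $F$. Thus (A.1) implies
$$P_{0,I_d}\big(\kappa(V,I_d)\ge1/(a_0\varepsilon)\big)\gtrsim\varepsilon^{k-d},$$
which is the asserted bound.

Finally, if $V$ does not withstand zero outliers, then $p(a)$ is bounded away from zero and $\tau=0$. This proves the last statement. □

**Lemma A.1** *Apply (3.1) to $Z_i=R_iU_i$, $1\le i\le n$, where the $R_i>0$ are fixed and $U_0,\ldots,U_n$ are independent and uniform on the unit ball. If $0\in\mathcal I$, take $v_0=U_0$. Put $\Lambda=\prod_{i=1}^n\max\{R_i,1/R_i\}$. Then, for $0<s<1$,*
$$E\,\kappa(V,I_d)^{sq}\le\Big(\frac{4d^2}{1-s}\Big)^n\,(2^{d-1}\Lambda)^{s\theta}.$$

**Proof.** Relabel the observations so that $R_1$ is the smallest radius. Put $R_0=1$ and $\Pi=\prod_{i=2}^nR_i$. Almost surely, every $d+1$ of the $\xi_i$ are linearly independent.

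*Step 1: a ball containing $K$.* For $i\ge2$ put $\rho_i=2R_i$ and $y_i=(Z_i-Z_1)/\rho_i$. Put also $\rho_0=1$ and $y_0=U_0$. All the $y_i$ have norm at most $1$.

Choose a $d$-element set $I\subset\mathcal I\setminus\{1\}$ that maximizes $\Delta=|\det(y_i:i\in I)|$. Then $0<\Delta\le1$. Write $v\in K$ as $\sum_{k\in I}c_ky_k$. Fix $k\in I$, and let
$$J=\{1\}\cup(I\setminus\{k\}),\qquad\rho_J=\prod_{j\in J\setminus\{1\}}\rho_j.$$
Subtracting $\xi_1$ from the other columns whose first coordinate is $1$, and using the maximality of $\Delta$, we find
$$[J,\hat v]=\rho_J\Delta|c_k|,\qquad[J,\xi_i]\le\rho_J\Delta\,\rho_i\quad(i\notin J).$$
The product in (3.1) has $q+1-\theta$ factors. Therefore
$$|c_k|^q\le(\rho_J\Delta)^{1-\theta}\prod_{i\notin J}\rho_i\le2^{n-1}\Pi\,\rho_J^{-\theta}.$$
Since $\|v\|\le d\max_k|c_k|$, the set $K$ lies in the centered ball of radius $r_+$, where
$$r_+^q=d^{\,q}\,2^{n-1}\,\Pi\prod_{i=1}^n\max\{1,1/R_i\}^\theta.$$

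*Step 2: a ball contained in $K$.* Let $J$ now be any $d$-element subset of $\mathcal I$. Since $d\ge2$, it contains an actual observation. So there are $\sigma_J>0$, a unit vector $u_J$ and a number $c_J$ such that
$$[J,(t,z')']=\sigma_J\,|u_J'z-tc_J|\qquad\text{for all }t,z.$$
Subtract the observation in $J$ with the smallest radius from the other observations in $J$. Hadamard's inequality then gives $\sigma_J\le2^{d-1}\prod_{i=1}^n\max\{1,R_i\}$.

Put $\delta_i=[J,\xi_i]/\sigma_J$ and $W_J=\sigma_J\prod_{i\notin J}\delta_i$. The constraint for $J$ reads $|u_J'v|^q\le W_J\sigma_J^{-\theta}$. Thus $K$ contains the centered ball of radius $r_-$, where
$$r_-^q=\Big(2^{d-1}\prod_{i=1}^n\max\{1,R_i\}\Big)^{-\theta}\min_JW_J.$$

By the theorem of John (1948), the largest ellipsoid $\mathcal E$ in a symmetric convex body $K$ satisfies $\mathcal E\subset K\subset\sqrt d\,\mathcal E$. Hence $\kappa(V,I_d)\le\sqrt d\,r_+/r_-$, that is,
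$$\kappa(V,I_d)^q\le d^{3q/2}\,2^{n-1}\,(2^{d-1}\Lambda)^\theta\,\max_J\frac{\Pi}{W_J}.\tag{A.2}$$

*Step 3: the radii cancel in $\Pi/W_J$.* Fix $J$, and choose $i_0\notin J$ such that $J^+=J\cup\{i_0\}$ contains $1$. Then
$$\sigma_J\delta_{i_0}=\big|\det(\rho_jy_j:j\in J^+\setminus\{1\})\big|.$$
This determinant is the product of the distances of each column from the span of the preceding ones. The distance for column $j$ is $R_j$ times the distance of $U_j$ from a proper affine subspace determined by $U_1$ and the preceding columns.

For $i\notin J^+$, the factor $\delta_i$ is $R_i$ times the distance of $U_i$ from a hyperplane determined by the $U_j$, $j\in J$.

Reveal $U_1$ first, then the rest of $J^+$, and then the remaining indices. We obtain
$$W_J=\Pi\prod_{i\in\mathcal I\setminus\{1\}}\eta_i,$$
where $\eta_i$ is the distance of $U_i$ from a proper affine subspace determined by the variables revealed earlier.

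A one-dimensional marginal of $U_i$ has density at most $\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$. So, conditionally on the past, $P(\eta_i\le t)\le\sqrt d\,t$, and hence $E\eta_i^{-s}\le d^{s/2}/(1-s)$. There are at most $n$ factors, so
$$E(\Pi/W_J)^s\le\big(d^{s/2}/(1-s)\big)^n.$$
There are at most $\binom{n+1}d\le2^n$ sets $J$, and $q\le n$. Raise (A.2) to the power $s$ and bound the maximum by the sum. This gives the lemma. □

**Proof of Theorem 3.1.** Write $V^*(x^n;v_0)$ to display the dependence on $v_0$. Since an affine map multiplies all the determinants in (3.1) by the same number,
$$\kappa\big(V^*(X^n;v_0),\Sigma\big)=\kappa\big(V^*(Z^n;A^{-1}v_0),I_d\big).$$
By the homogeneity noted in Section 3.1, the right side does not depend on the length of $A^{-1}v_0$. Given the radii, the law of $Z^n$ is orthogonally invariant. So the law of the right side does not depend on the direction of $A^{-1}v_0$ either. This proves the first assertion, and it allows us to replace $A^{-1}v_0$ by the independent vector $U_0$.

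Apply Lemma A.1 conditionally on the radii, with $\theta=0$ and $s=1-1/\ln a$. Markov's inequality gives
$$P(\kappa>a)\le(4d^2\ln a)^n\,e^q\,a^{-q}\le(11d^2\ln a)^n\,a^{-q}.\tag{A.3}$$
Here $q=n-d$, which proves (3.2). Optimality follows from Theorem 2.1. □

**Proof of Theorem 3.2.** (i) By equivariance we may take $\mu=0$ and $A=I_d$. For $\theta=0$, (A.3) holds with $q=n-d-1$.

If $F$ has tail index $\gamma$ and $\theta\le\min\{1,\gamma\}$, then $E\Lambda^{s\theta}<\infty$ for every $s\in(0,1)$. Lemma A.1 shows that $\kappa$ has finite moments of all positive orders below $q=n-d-1+\theta$.

(ii) Put $N=n-d-1\ge1$. Parametrize a sample by $x_1$, a nonsingular matrix $B$, and $c=(c_{d+1},\ldots,c_{n-1})\in(\mathbf R^d)^N$, through
$$x_{j+1}=x_1+Be_j\ \ (j<d),\qquad x_i=x_1+Bc_i\ \ (d<i<n),\qquad x_n=x_1+Be_d.$$
This map is injective with Jacobian $|\det B|^N$. By equivariance, $V$ is a positive multiple of $BW(c)B'$ for a Borel function $W$.

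Let $D=\mathrm{diag}(1,\ldots,1,1/\varepsilon)$, and let $\mathcal C$ be the set of $c$ with $Dc_i\in[-1,1]^d$ for all $i$. Its volume is $\asymp\varepsilon^N$. Fix $s\in(0,1)$. By (2.1),
$$\kappa(W,I_d)\,\kappa(DWD,I_d)\ge1/\varepsilon.$$
So there is a Borel set $\mathcal C'\subset\mathcal C$, of at least half the volume, throughout which one of the following holds:
$$\text{(I)}\ \ \kappa(W,I_d)\ge\varepsilon^{-s},\qquad\qquad\text{(II)}\ \ \kappa(DWD,I_d)\ge\varepsilon^{-(1-s)}.$$

Choose $r>0$ so small that both densities are bounded below on the centered ball of radius $3r\sqrt d$. Let $(x_1,B_0)$ range over $\|x_1\|\le r$ and $\|B_0-rI_d\|_{\rm op}\le r/2$. The condition number of $B_0$ is at most $3$.

In case (I) take $B=B_0$ and $c\in\mathcal C'$. All the points lie in the above ball. Hence, under $F_1$,
$$P\big(\kappa(V,I_d)\ge\varepsilon^{-s}/3\big)\gtrsim\varepsilon^N.\tag{A.4}$$

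In case (II) take $B=B_0D$ and $c\in\mathcal C'$. All the points except $x_n$ lie in the same ball. Since $\|x_n\|\le3r/\varepsilon$, the density of $F_2$ at $x_n$ is at least $\varepsilon^{d+\gamma+o(1)}$. The matrices $B$ fill a set of volume $\asymp\varepsilon^{-d}$, and the Jacobian is $\asymp\varepsilon^{-N}$. Hence, under $F_2$,
$$P\big(\kappa(V,I_d)\ge\varepsilon^{-(1-s)}/3\big)\ge\varepsilon^{\gamma+o(1)}.\tag{A.5}$$

If the asserted inequality were false, we could choose $s$ with $s\,\tau(V;F_1)>N$ and $(1-s)\,\tau(V;F_2)>\gamma$. Then both (A.4) and (A.5) would fail for small $\varepsilon$, a contradiction.

(iii) The upper bound follows from Theorem 2.1 and, when $\gamma<1$, from part (ii) with $F_1=F_2=F$. It is attained by $V^\theta$ with $\theta=\min\{1,\gamma\}$. □

**Proof of Theorem 4.1.** The subsample size $k=n-m+1$ is at least $d+2$. Whichever subsample is selected,
$$P\big(\kappa(V_m^*,\Sigma)>a\big)\le\sum_{|S|=k}P\big(\kappa(V^*(X_S),\Sigma)>a\big).$$
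Theorem 3.1 for sample size $k$ gives $\tau(V_m^*;F)\ge k-d$.

For the uncontaminated sample, let $M$ be the largest of the numbers $\kappa(V^*(X_S),\Sigma)$, $|S|=k$, and $\kappa(C_I,\Sigma)$, $|I|=d+1$. Each of them is almost surely finite, with a law free of $(\mu,\Sigma)$. So $M$ is bounded in probability, uniformly in $(\mu,\Sigma)$.

After $m-1$ replacements some $k$-subset is untouched. Hence $\Gamma(\hat S)\le M^2$ by (2.1). The set $\hat S$ contains at least $n-2m+2\ge d+1$ untouched points. Let $I$ consist of $d+1$ of them. Then
$$\kappa(V_m^*,\Sigma)\le\Gamma(\hat S)\,\kappa(C_I,\Sigma)\le M^3.$$
Thus $V_m^*$ withstands $m-1$ outliers, and Theorem 2.1 completes part (i).

For part (ii), the criterion $\Gamma$ formed with $V^\theta$ is affine invariant, so $V_m^\theta$ is equivariant. The corresponding $M$ is finite at every sample in general position, which gives the RBP. The tail bound follows from the same union bound and Theorem 3.2(i). □

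**Proof of Theorem 4.2.** Conditions (a) and (b) are preserved by affine maps, and only they are used below. We may therefore take $\mu=0$ and $A=I_d$.

Let $I$ index $h$ points satisfying (a). Then $C_I\lesssim V$. By (b), $\det V\lesssim\det C_I$, and so $V\asymp C_I$. Put $\omega(S)=(\det C_S)^{1/2}$. By the Cauchy–Binet formula, $\omega(S)$ is comparable to the largest volume of a simplex with vertices in $S$. We have
$$\kappa(V,I_d)\asymp\kappa(C_I,I_d),\qquad\omega(I)\lesssim\min_{|S|=h}\omega(S).\tag{A.6}$$

*Lower bound on $\tau$.* Pick a point of $I$. Then pick $d$ further points of $I$, each as far as possible from the affine hull of those already picked. Call the successive distances $t_1\ge\cdots\ge t_d$.

In the associated Gram–Schmidt frame, all points of $I$ lie in the box with half-sides $t_k$ centered at the first point. The picked simplex has volume $\prod_k t_k/d!$. It follows that $C_I\asymp\mathrm{diag}(t_1^2,\ldots,t_d^2)$ in this frame.

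Let $r$ be the larger of $1$ and the $h$th smallest of the $\|Z_i\|$, and let $Q=1/\prod_k\min\{1,t_k\}$. By (A.6), $\prod_k t_k\lesssim r^d$. Hence $t_1\lesssim r^dQ$. Also $1/t_d\le Q$. Thus
$$\kappa(V,I_d)\lesssim r^dQ^2,\qquad r^{\,n-h+1}\le\prod_{i=1}^n\max\{1,\|Z_i\|\}.$$

Let $t>0$ be smaller than the asserted lower bound, and put $\alpha=td/(n-h+1)<\gamma$. Let $\widetilde P$ refer to independent observations with density proportional to $\max\{1,\|z\|\}^\alpha g(\|z\|)$. Then $E\kappa^t\lesssim\widetilde EQ^{2t}$.

The new density is $\lesssim(1+\|z\|)^{-d-\eta}$ for some $\eta>0$, so its marginals on all subspaces are uniformly bounded. Any box with half-sides $b_k\in(0,\infty]$ therefore has probability $\lesssim\prod_k\min\{1,b_k\}$.

Fix one of the finitely many possibilities for $I$ and for the first $d$ points picked. These points determine the frame up to signs, as well as $t_1,\ldots,t_{d-1}$ and $w=\prod_{k<d}\min\{1,t_k\}$. If $Q>y$, the other $h-d$ points of $I$ lie in the box with half-sides $t_1,\ldots,t_{d-1},b$. Here $b=1/(yw)$ if $yw>1$, and $b=\infty$ otherwise. This box has probability $\lesssim1/y$.

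Hence $\widetilde P(Q>y)\lesssim y^{-(h-d)}$. Since $2t<h-d$, we obtain $E\kappa^t<\infty$.

*First upper bound.* Note that $g>0$ everywhere. Choose $z_2,\ldots,z_h$ generically in $e_d^\perp$, and $z_{h+1},\ldots,z_n$ generically in $\mathbf R^d$. Then:

- any $h$ of these points affinely span $\mathbf R^d$;
- any $h-1$ of them, other than $\{z_2,\ldots,z_h\}$, span $\mathbf R^d$ together with the direction $e_1$;
- $z_2,\ldots,z_d$ and the direction $e_1$ span $e_d^\perp$.

Fix a small $\eta>0$, then a small $\delta>0$, and let $\ell\to\infty$. Consider the event on which:

- $\|Z_1/(\delta\ell)-e_1\|<\eta^2$, and $\|Z_i-z_i\|<\eta^2$ for $2\le i\le d$;
- $\|Z_i-z_i\|<\eta$ for $i>d$;
- $Z_{d+1},\ldots,Z_h$ lie within $1/\ell$ of the hyperplane through $Z_1,\ldots,Z_d$.

For large $\ell$, that hyperplane passes within $O(\eta^2)$ of $z_{d+1},\ldots,z_h$. So the event has probability $\ell^{-\gamma-(h-d)+o(1)}$.

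On this event, with constants independent of $\delta$, we have $\omega(\{1,\ldots,h\})\lesssim\delta$. Every $h$-subset without the index $1$ has $\omega\gtrsim1$. Every remaining $h$-subset has $\omega\gtrsim\delta\ell$. For small $\delta$ and large $\ell$, (A.6) forces $I=\{1,\ldots,h\}$.

These points have diameter $\asymp\ell$ and lie in a slab of width $2/\ell$. Hence $\kappa\gtrsim\ell^2$, and $\tau\le(h-d+\gamma)/2$.

*Second upper bound.* Choose new points $z_{h+1},\ldots,z_n$ that are in general position together with the origin. For small $\eta$ and $\delta$, consider the event on which:

- $\delta\ell^d\le\|Z_1\|\le2\delta\ell^d$;
- $Z_2,\ldots,Z_d$ lie within distance $1$ of the segment from $Z_1/2$ to $Z_1$;
- $Z_{d+1},\ldots,Z_h$ lie in the unit ball;
- $\|Z_i/\ell-z_i\|<\eta$ for $i>h$.

Its probability is $\ell^{-b+o(1)}$, where
$$b=d\gamma+d(d-1)(d+\gamma-1)+\gamma(n-h).$$

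On this event $\omega(\{1,\ldots,h\})\lesssim\delta\ell^d$. An $h$-subset that avoids $1,\ldots,d$ contains at least $d$ indices above $h$ and at least one further index. It therefore has $\omega\gtrsim\ell^d$. Both constants are independent of $\delta$.

For small $\delta$, (A.6) forces $I$ to contain one of $1,\ldots,d$. It also contains an index above $d$, because $h>d$. Thus $\lambda_{\max}(C_I)^{1/2}\gtrsim\ell^d$. Since $\omega(I)\lesssim\ell^d$, we get $\lambda_{\min}(C_I)\lesssim1$. Hence $\kappa\gtrsim\ell^d$, and
$$\tau\le b/d=\gamma(n-h)/d+d\gamma+(d-1)^2.$$

On this last event the mean of the points in $I$ also has norm $\gtrsim\ell^d$. The MCD location estimator is such a mean, and its law is spherically symmetric. Since $-\ln P(u'Z_1>a)\sim\gamma\ln a$ for every unit vector $u$, Remark 4.2(ii) follows. □
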